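# The exact weak-noise cost of controlling metastable networks from a subset of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dissipative networks with weak additive noise whose target state is a stable equilibrium that is left through a single saddle. A feedback controller acts on a set of nodes $K$ and observes only a feedback vertex set $O$. Under rank conditions at the saddle, we determine the least energy needed to give the rescaled switching time any prescribed law in the weak-noise limit. It equals the relative entropy of that law with respect to the natural exponential law, multiplied by an explicit constant. The constant is the product of an actuator factor and a sensor factor, both computed from the Jacobian at the saddle. No gradient structure or moment closure is used. Until the switch, such control leaves the time-averaged means and covariances unchanged to leading order. When all nodes are observed and $K$ is a feedback vertex set, we also find the least power that holds the state over an infinite horizon.

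## I. INTRODUCTION

Many biological and engineered networks operate near one of several stable states. Noise causes small fluctuations about that state, whose covariances are measured, for example, as functional connectivity. On a much longer time scale it drives the network to another state. A controller meant to preserve a state must prevent the rare transitions and leave the ordinary fluctuations alone. Usually it has access to only a few nodes.

In deterministic networks, pinning a feedback vertex set (FVS) steers the system to any attractor [1, 2]. Bielievtsov, Ladenbauer and Obermayer [3] extended this to a closed approximation of the first two moments of a weakly noisy network. Their controller observes every node, is always active, and is not guaranteed to work as $t\to\infty$. Their simulations also show that releasing the control can lose the state. This raises a quantitative question: how much intervention does a metastable state need, and how does the answer depend on the nodes that are actuated and observed?

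The answer is known when every node is accessible. Control energy is then a relative entropy, and a logarithmic transformation linearizes the problem [4, 5]. In particular, the least power that confines a diffusion to a domain equals its escape rate [6]. When noise acts in directions that no actuator reaches, the transformation gives bounds [7]. With hidden nodes, the dynamic programming equation becomes infinite dimensional. Other work changes the exponential order of transition rates by tuning parameters [8], selects equilibria under full actuation [9], or treats a neighborhood of a saddle [10]. We know of no earlier sharp result for the global problem with restricted actuators and sensors.

Here we solve that problem in the weak-noise limit, for escape through one saddle, in three steps. We first define the model and its switching time (Sec. II). We then state the optimal cost in terms of the two node sets (Sec. III). Finally, we construct a controller that attains this cost and is idle almost all the time (Sec. IV). A Hopfield network illustrates the result (Sec. V), and limitations are discussed in Sec. VI. The proofs are in the Appendix.

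## II. STOCHASTIC NETWORK MODEL AND THE SWITCHING TIME

Let the nodes $i\in I=\{1,\dots,N\}$ have states $x_i\in\mathbb R^{m_i}$ governed by
$$dx_i=f_i(x_i,x_{I_i})\,dt+\sqrt\varepsilon\,(u_i\,dt+dW_i).\tag{1}$$
The $W_i$ are independent standard Brownian motions, and the input sets $I_i$ define a directed graph $\Gamma$. Invertible noise matrices at the nodes can be absorbed by a change of coordinates. An FVS is a set of nodes whose removal leaves $\Gamma$ without cycles, including self-loops.

**Assumption II.1** (Dissipativity). The field $f$ is smooth and globally Lipschitz, and $x\cdot f(x)\le C-\alpha|x|^2$ for some $\alpha>0$.

**Assumption II.2** (Decay condition). At every node without a self-loop, $z\cdot\nabla_if_i(x)z\le-\alpha|z|^2$ for all $x$ and $z$.

The target is a linearly stable equilibrium $x^*$ with basin $\mathcal B$. A second attractor has basin $\mathcal B'$. The quasipotential $U(x)$ is the infimum of the action $\frac12\int|\dot\gamma-f(\gamma)|^2dt$ over paths from $x^*$ to $x$. It is continuous and has compact sublevel sets.

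**Assumption II.3** (Single saddle). There is an equilibrium $s$ at which $A:=\nabla f(s)$ has a simple eigenvalue $\kappa>0$, while all other eigenvalues have negative real part. One branch of its unstable manifold lies in $\mathcal B$ and the other in $\mathcal B'$. With $H:=U(s)$,
$$\{U\le H\}\subset\mathcal B\cup\{s\}\cup\mathcal B'.\tag{2}$$

Further attractors are allowed. In bistable networks (2) is automatic (Proposition A.6).

Fix a closed ball $\mathcal C$ around $x^*$ on which $U<H/2$, and a compact neighborhood $\mathcal C'\subset\mathcal B'$ of the second attractor. The *switching time* $\tau$ is the hitting time of $\mathcal C'$. The *natural rate* $\lambda=\lambda_\varepsilon$ is defined, for $u=0$ and $x(0)=x^*$, by
$$1/\lambda:=\inf\{t:\mathbb P(\tau>t)\le e^{-1}\}.$$
Without control, $\varepsilon\log\lambda\to-H$, and $\lambda\tau$ converges to the unit exponential law $\nu_0$ (Proposition A.1).

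**Definition II.1.** A *$(K,O)$-controller* is a nonanticipating functional $u$ of the path of $x_O$, with $u_i=0$ for $i\notin K$, together with a weak solution of (1). Its *energy* is $\mathcal E:=\frac12\int_0^\tau|u|^2dt$.

The physical input is $\sqrt\varepsilon u$, so energy is measured in units of $\varepsilon$. Unless stated otherwise, limits are taken as $\varepsilon\to0$, uniformly in $x(0)\in\mathcal C$.

## III. IDENTIFYING THE COST OF A CHOICE OF NODES

Let $\ell$ be the unit left eigenvector, $A^T\ell=\kappa\ell$, oriented towards $\mathcal B'$. Let $O$ be an FVS and $Z:=I\setminus O$ the set of hidden nodes. In a topological order, $A_{ZZ}$ is block triangular with negative definite diagonal blocks, hence stable. Therefore
$$A_{ZZ}P+PA_{ZZ}^T+\mathbb 1-PA_{OZ}^TA_{OZ}P=0\tag{3}$$
has a unique positive definite solution. Set $v:=\ell_Z^TP\ell_Z$, with $v=0$ if $Z$ is empty, and
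$$c:=\frac{1+2\kappa v}{|\ell_K|^2}.\tag{4}$$
If $K$ is an FVS, then $\ell_K\neq0$, since otherwise $\kappa$ would be an eigenvalue of the stable block of $A$ on $I\setminus K$.

To attain the optimal cost we use a rank condition, which always holds for $O=I$.

**Assumption III.1** (Visibility). The only solution of
$$\dot\xi=A\xi+\ell n,\qquad \dot n=-\kappa n\tag{5}$$
with $\xi_O\equiv0$ is the zero solution.

The scalar $n$ is the amplitude of the most likely noise that pushes the network up to the saddle. Our main result is the following.

**Proposition III.1.** *Let Assumptions II.1–II.3 hold, let $O$ be an FVS, and let $\ell_K\ne0$. Let $\nu$ be a probability law on $[0,\infty)$, with relative entropy $D(\nu\|\nu_0)$.*

*(a) If $(K,O)$-controllers make $\lambda\tau$ converge in law to $\nu$, then $\liminf\mathbb E\mathcal E\ge c\,D(\nu\|\nu_0)$.*

*(b) If Assumption III.1 holds and $D(\nu\|\nu_0)<\infty$, then there are $(K,O)$-controllers under which $\lambda\tau$ converges in law to $\nu$ and*
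$$\mathbb E\mathcal E\to c\,D(\nu\|\nu_0).$$

For example, under the hypotheses of (b):

- Holding the state until time $t/\lambda$ costs $ct$.
- Forcing a switch before time $t/\lambda$ costs $-c\log(1-e^{-t})$.
- Making the limiting lifetime exponential with mean $\Lambda$ costs $c(\Lambda-1-\log\Lambda)$.

By (4), actuators and sensors can be chosen separately. The best $m$ actuators are the $m$ nodes with the largest $|\ell_i|$, and they need not form an FVS.

For the moments, let $\zeta:=(x-x^*)/\sqrt\varepsilon$ and $A_*:=\nabla f(x^*)$. The natural covariance pattern $\Sigma$ solves $A_*\Sigma+\Sigma A_*^T+\mathbb 1=0$.

**Proposition III.2.** *Let Assumptions II.1–II.3 hold and let $\mathbb E\mathcal E$ remain bounded. For every $t>0$, the time averages of $\zeta$ and $\zeta\zeta^T$ over $[0,\min(\tau,t/\lambda)]$ converge in probability to $0$ and $\Sigma$.*

For an infinite horizon, we say that a family of controllers *holds* the target if
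$$\lim_{\varepsilon\to0}\liminf_{T\to\infty}\frac1T\int_0^T\mathbb P\big(x(t)\in\mathcal C,\ x\notin\mathcal C'\text{ on }[t,t+1/\lambda]\big)\,dt=1.$$
Its *power* is $\mathcal P:=\limsup_{T\to\infty}\frac1{2T}\mathbb E\int_0^T|u|^2dt$.

**Proposition III.3.** *Under the hypotheses of Proposition III.1(a), every family that holds the target has $\liminf\mathcal P/\lambda\ge c$. If moreover $K$ is an FVS and $O=I$, then some family holds the target with*
$$\mathcal P=(1+o(1))\,\lambda/|\ell_K|^2.$$
*For this family, all long-time limit points of the time averages of $\mathbb E\zeta$ and $\mathbb E\zeta\zeta^T$ are within $o(1)$ of $0$ and $\Sigma$.*

## IV. DESIGNING THE CONTROLLER

Let $\phi_t$ be the noise-free flow and $\mathcal W$ the local stable manifold of $s$. Near $s$, the rescaled deviation from a trajectory in $\mathcal W$ approximately obeys
$$d\xi=(A\xi+u)\,dt+dW.\tag{6}$$
The steady-state Kalman filter for (6) is
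$$m_O=\xi_O,\qquad dm_Z=(Am+u)_Z\,dt+PA_{OZ}^T\big[d\xi_O-(Am+u)_O\,dt\big].\tag{7}$$
With $\Phi$ the standard normal distribution function and $\sigma^2:=v+1/(2\kappa)$, put
$$w_\beta(z):=\partial_z\log\big[1+(e^{-\beta}-1)\Phi(z/\sigma)\big].$$
This is a committor-based feedback of the type studied in [10].

By Assumption III.1, least squares provides a bounded linear map $\xi_O|_{[0,1]}\mapsto(\hat\xi,\hat n)$ on $L^2$ that returns $(\xi(1),n(1))$ for every solution of (5).

The controller depends on a function $\beta(\cdot)$, constants $b,S_0,d,L,M$, and radii $r_\varepsilon\to0$, all chosen in the Appendix. At each integer time $t\ge d$ at which it is idle, it examines the window $[t-d,t]$.

1. **Fit.** Choose $\bar x\in\mathcal W$ with $|\bar x-s|\le r_\varepsilon$ to minimize the $L^2[0,d]$ norm of $\xi_O(\cdot):=[x_O(t-d+\cdot)-\phi_\cdot(\bar x)_O]/\sqrt\varepsilon$. The window *passes* if this norm is at most $L$.
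2. **Estimate.** Compute $(\hat\xi,\hat n)$ from the first unit of the window. Start (7) at the end of that unit from $m_Z=\hat\xi_Z-P\ell_Z\hat n$. Call the solution $\tilde m$, and let $\tilde y:=\ell\cdot\tilde m$.
3. **Act.** If the window passes and $\tilde y\in[-b^2,-b]$ at its end, keep the filter running and apply $u_K=c\,w_{\beta(\lambda t)}(\tilde y)\,\ell_K$ for a time $S_0$. Then rest for a time $2e^{H/2\varepsilon}$.

The controller stops permanently when its energy reaches $M$.

**Remark IV.1.** The probability density grows very rapidly from the saddle towards $x^*$. Even rare estimation errors could therefore cause far more false alarms than there are real transitions. The fit test and the correction $-P\ell_Z\hat n$ prevent this (Propositions A.4 and A.5).

## V. EXAMPLE: HOPFIELD NETWORK

Consider the asymmetric network
$$f_1=-x_1+4\tanh x_2,\qquad f_2=-x_2+\tanh x_1.$$
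It has two stable equilibria $\pm x^*$ and the saddle $s=0$. Its divergence is negative, so every trajectory converges to an equilibrium and there is no homoclinic loop. The two unstable branches lie in opposite invariant quadrants. Assumption II.3 now follows from Proposition A.6.

Here $\kappa=1$ and $\ell=\pm(1,2)/\sqrt5$, and either node is an FVS. If one component of $\xi$ in (5) vanishes, the other is proportional to $n\propto e^{-t}$, and its own equation forces $n=0$. Thus Assumption III.1 holds. Equation (3) gives $P=1/(1+\sqrt{17})$ for $O=\{1\}$ and $P=\sqrt2-1$ for $O=\{2\}$. The resulting values of $c$ are:

| | $O=\{1,2\}$ | $O=\{1\}$ | $O=\{2\}$ |
|---|---|---|---|
| $K=\{1,2\}$ | 1 | 1.31 | 1.17 |
| $K=\{1\}$ | 5 | 6.56 | 5.83 |
| $K=\{2\}$ | 1.25 | 1.64 | 1.46 |

The graph does not distinguish the two minimal FVSs. Yet sensing and acting at node 1 costs 4.5 times as much as at node 2.

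## VI. DISCUSSION AND CONCLUSION

Under our assumptions, restricting access to a subset of nodes multiplies the cost of every change in the switching law by the same constant. The rate $\lambda$ depends on the global nonlinear dynamics, but this constant depends only on the saddle. In particular, the proof needs no formula for the prefactor of $\lambda$.

Several limitations remain. The results are weak-noise limits without error rates, and they concern one saddle. The controller applies additive inputs rather than pinning, and it uses $f$ and $\lambda$. We do not know whether Assumption III.1 can be removed from Proposition III.1(b). With hidden nodes, we attain the optimal cost over any fixed number of natural lifetimes, but on an infinite horizon we prove only the lower bound. We have not checked our assumptions for the two numerical examples of [3].

## APPENDIX: PROOFS OF PROPOSITIONS III.1–III.3

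We use three standard tools. Superscripts $u$ and $0$ indicate controlled and uncontrolled laws, and "w.h.p." means with probability tending to one.

*Girsanov's theorem.* If $\frac12\int|u|^2\le M$ surely, the controlled law is unique. For a stopping time $T$ and a bounded variable $X$ determined by time $T$,
$$\mathbb E^u|X|\le e^M(\mathbb E^0X^2)^{1/2},\qquad \mathbb E^u\Big[\tfrac12\int_0^T|u|^2dt+X\Big]\ge-\log\mathbb E^0e^{-X}.\tag{A1}$$
These follow from the Cauchy–Schwarz and Jensen inequalities. They also hold conditionally on the past.

*Large deviations* [11]. On bounded time intervals the uncontrolled paths satisfy the large deviation principle with the action of Sec. II, uniformly over compact sets of initial states. If $U(x(0))<H'<H$, then for every $\delta>0$ the level $H'$ is w.h.p. not reached before time $e^{(H'-\delta)/\varepsilon}$.

*Kalman filtering* [12]. In (6), with known $\xi(0)$ and feedback from $\xi_O$, the conditional law of $\xi_Z(t)$ is Gaussian. Its covariance $P_t$ starts at $0$ and has the left side of (3) as its derivative. Its mean solves (7) with $P_t$ in place of $P$, and the bracket in (7) is a Brownian increment. Moreover $P_t\to P$, and $A_{ZZ}-PA_{OZ}^TA_{OZ}$ is stable.

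We also use the cascade estimate that underlies [1]. Let $J$ be the complement of an FVS. If the right-hand sides of two copies of the $J$-subsystem differ by a forcing $F$, their difference satisfies
$$|\Delta x_J(t)|\le Ce^{-\alpha t/2}|\Delta x_J(0)|+C\int_0^te^{-\alpha(t-r)/2}|F(r)|\,dr.\tag{A2}$$
This follows by induction along a topological order from $\frac d{dt}|\Delta x_i|\le-\alpha|\Delta x_i|+C\sum_{j<i}|\Delta x_j|+|F|$.

Choose a small closed ball $\mathcal N$ around $s$ and a smooth function $y$ on it with
$$\nabla y(s)=\ell,\qquad\{y=0\}=\mathcal W,\qquad\{y<0\}\subset\mathcal B,\qquad\{y>0\}\subset\mathcal B'.$$
Put $Y:=y(x)/\sqrt\varepsilon$. Since $\mathcal W$ is locally invariant, Itô's formula gives, for $u=0$,
$$dY=k(x)Y\,dt+\nabla y\cdot dW+O(\sqrt\varepsilon)\,dt,\tag{A3}$$
where $k$ is continuous, $k(s)=\kappa$, and $k\ge\kappa/2$ on $\mathcal N$. Let $\Omega_\eta:=\{U\le H+\eta\}$. By (2), for each $r>0$ and all small $\eta$,
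$$\Omega_\eta\setminus B_r(s)\text{ is a compact subset of }\mathcal B\cup\mathcal B'.\tag{A4}$$

The first proposition adapts classical arguments [11, 13].

**Proposition A.1.** *Let $u=0$ and let $\eta>0$ be small.*

*(i) If $x(0)\in\mathcal C$ or $x(0)\to s$, then w.h.p. $x$ stays in $\Omega_\eta$ until $\tau$.*

*(ii) For all $r,\delta>0$ and small $\varepsilon$, the mean time to reach $B_r(x^*)\cup\mathcal C'$ or to leave $\Omega_\eta$ is at most $e^{\delta/\varepsilon}$, uniformly in the initial state.*

*(iii) Solutions started in $\mathcal C$ can be coupled to coincide w.h.p. after a time $O(\log(1/\varepsilon))$. Moreover $\varepsilon\log\lambda\to-H$ and $\lambda\tau\Rightarrow\nu_0$.*

*Proof.* (i) Call an integer $j$ *live* if by time $j$ the process has neither reached $\mathcal C'$ nor left $\Omega_\eta$. Take $r$ small. For some $T_1$, the probability of reaching $\mathcal C'$ within time $T_1$ is at least $e^{-(H+\eta/4)/\varepsilon}$ from $\Omega_\eta$, and at least $e^{-\eta/4\varepsilon}$ from $B_r(s)$. Also $\sum_j\mathbb P(j<\tau\le j+T_1)\le T_1+1$. The mean number of live times is therefore $O(e^{(H+\eta/4)/\varepsilon})$, and the mean number of live times in $B_r(s)$ is $O(e^{\eta/4\varepsilon})$.

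Every noise-free trajectory from $\Omega_\eta$ tends to $x^*$, to $s$, or to the second attractor. By compactness there is $T_2$ with the following property: a path that spends time $T_2$ in $\Omega_\eta\setminus\operatorname{int}\mathcal C'$, and avoids $B_r(x^*)\cup B_r(s)$ at integer times, has action above $H+\eta$.

An exit from $\Omega_\eta$ before time $T_2+2$ has vanishing probability. A later exit before $\tau$ requires a live time from which the process either follows such a path, or exits from $\Omega_\eta$ within time $T_2+2$ starting in one of the two balls. The conditional probability is at most $e^{-\eta/2\varepsilon}$ from $B_r(s)$, and at most $e^{-(H+\eta/2)/\varepsilon}$ otherwise. Summing proves (i).

(ii) From each point of $\Omega_\eta$, a path of bounded duration and action below $\delta/2$ enters the interior of $B_r(x^*)\cup\mathcal C'$. Apply the large deviation lower bound repeatedly.

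(iii) Under common noise, two solutions w.h.p. enter a neighborhood of $x^*$ where the flow contracts. They are then within distance $\varepsilon$ at time $C\log(1/\varepsilon)$. A drift of energy $O(\varepsilon)$ merges them in one more unit of time, so Girsanov's theorem gives the coupling.

The count of live times and the exit bound give $\varepsilon\log\lambda\to-H$. By (i), (ii) and the coupling, every limit of the survival function of $\lambda\tau$ is multiplicative at its continuity points. The definition of $\lambda$ forces it to be $e^{-t}$. ∎

Fix $R\ge1$ and split the trajectory into *cycles*. A cycle starts in $\mathcal C$ with a *waiting period*, which ends at the *arrival* in $\{x\in\mathcal N:Y\ge-R\}$. An *attempt* follows, lasting until $\mathcal C\cup\mathcal C'$ is reached. It is a *success* if it ends in $\mathcal C'$. The last cycle ends at $\tau$. Put
$$p:=\Phi(-\sqrt{2\kappa}R)\asymp e^{-\kappa R^2}/R.$$

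**Proposition A.2.** *Let $u=0$.*

*(i) If $x(0)\to s$ and $Y(0)\to z$, the probability of reaching $\mathcal C'$ before $\mathcal C$ tends to $\Phi(\sqrt{2\kappa}z)$. For each $R'$, the following hold with probability tending to one as $\varepsilon\to0$ and then $S\to\infty$: the sign of $Y(S)$ decides the outcome, and $\{x\in\mathcal N:|Y|\le R'\}$ is not visited between time $S$ and the outcome.*

*(ii) W.h.p. an arrival precedes $\tau$, has $Y=-R$, and lies within $o(1)$ of $s$. W.h.p. the attempt lasts longer than any fixed time and less than $e^{H/2\varepsilon}$. The waiting time, multiplied by $\lambda$, converges to an exponential law with mean $p$.*

*Proof.* (i) By (A3), $Y$ converges on bounded intervals to the solution of $dY=\kappa Ydt+\ell\cdot dW$. This solution tends to $+\infty$ with probability $\Phi(\sqrt{2\kappa}z)$, and to $-\infty$ otherwise.

Up to $O(\sqrt\varepsilon)$, the process $e^{-\int_S^tk}Y(t)$ is a martingale with bounded quadratic variation. Hence, if $|Y(S)|$ is large, then with probability close to one $|Y|$ stays above $\frac12|Y(S)|e^{\kappa(t-S)/2}$ until $x$ leaves $\mathcal N$. By Proposition A.1(i) and (A4), the exit point lies in a compact subset of the corresponding basin. From there $x$ follows the flow w.h.p.

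(ii) By (A4), a path in $\Omega_\eta$ cannot leave $\mathcal B$ before arrival, and $|y|$ is bounded below on $(\mathcal N\cap\Omega_\eta)\setminus B_r(s)$. This locates the arrival. The bounds on the duration follow because $s$ is an equilibrium and from Proposition A.1(i, ii).

By the coupling, any limit law of the rescaled waiting time is independent of the starting point. The variable $\lambda\tau$ is asymptotically a geometric sum of independent copies. Their Laplace transform $\psi$ thus satisfies $p\psi/(1-(1-p)\psi)=1/(1+z)$, which gives $\psi(z)=1/(1+pz)$. ∎

In the next two propositions, $x(0)\to s$, $Y(0)=-R$, and $\beta$ ranges over a fixed bounded set. The *cost of the attempt* is its expected energy plus $c\beta$ times its probability of success.

**Proposition A.3.** *Given $\delta>0$, the following holds for all large $R$ and every $M$. Under any $(K,O)$-controllers with energy at most $M$, the cost of the attempt is at least $[c(1-e^{-\beta})-\delta]p-o(1)$.*

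*Proof.* First consider (6), with $Y=\ell\cdot\xi$ and success meaning $Y\to+\infty$. Let $\hat y$ be the conditional mean of $Y$, and put
$$v_t:=\ell_Z^TP_t\ell_Z,\qquad\sigma_t^2:=v_t+\frac1{2\kappa},\qquad q_t:=\Phi(\hat y_t/\sigma_t).$$
The process $\hat y$ has drift $\kappa\hat y+\ell\cdot u$. By the Riccati equation, its variance rate is
$$\rho_t=|\ell_O+A_{OZ}P_t\ell_Z|^2=1+2\kappa v_t-\dot v_t\ \longrightarrow\ c|\ell_K|^2.$$
Itô's formula shows that $q$ is a martingale when $u=0$. Under bounded energy, $q_t$ converges in probability to the indicator of success.

For $c'>0$ and $\beta'\in\mathbb R$, let $h:=1+(e^{-\beta'}-1)q$ and $w:=\partial_{\hat y}\log h$. Up to a martingale increment,
$$\tfrac12|u|^2dt-c'\,d\log h=\tfrac12|u_K-c'w\ell_K|^2dt+\tfrac12c'w^2\big(\rho_t-c'|\ell_K|^2\big)dt.\tag{A5}$$
Take $c'<c$ and $\beta'=c\beta/c'$, and choose $t_0$ with $\rho_t\ge c'|\ell_K|^2$ for $t\ge t_0$. The cost from time $t_0$ onwards is then at least
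$$-c'\,\mathbb E^u\log h_{t_0}\ge\chi\,\mathbb E^uq_{t_0}=\chi\,\mathbb E^uX,$$
where $\chi:=c'(1-e^{-\beta'})$ and $X:=\Phi(\sqrt{2\kappa}\,Y(t_0))$. By (A1), the total cost is at least
$$-\log\mathbb E^0e^{-\chi X}\ge\chi p-C\,\mathbb E^0X^2.$$
Here $\mathbb E^0X^2$ is the probability that two standard normal variables with correlation $1-e^{-2\kappa t_0}$ both exceed $\sqrt{2\kappa}R$. This is $o(p)$ as $R\to\infty$. Taking $c'$ close to $c$ proves the bound for (6).

For (1), let $\bar x$ be the point of $\mathcal W$ nearest to $x(0)$, and let $\xi^\varepsilon:=(x-\phi_t(\bar x))/\sqrt\varepsilon$. On bounded sets, its drift differs from that in (6) by $o(1)$, and $Y-\ell\cdot\xi^\varepsilon=o(1)$. By Girsanov's theorem, the two systems with the same feedback are within $o(1)$ in total variation on $[0,S]$. By (A1) and Proposition A.2(i), success in either system may be replaced by $\{Y(S)>0\}$, with an error that vanishes as $S\to\infty$. ∎

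The *auxiliary rule* applies steps 1–3 of Sec. IV only to windows lying between $1$ and $S$ time units after an arrival. It acts at most once per attempt, and only during that attempt. It is used for comparison only, since arrivals are not observed.

**Proposition A.4.** *Let Assumption III.1 hold. Given $\delta>0$, there are $b,S_0,d,L$, with $d$ as large as desired, with the following property. For all large $R$ and all $S\ge\kappa^{-1}\log R$, the cost of the attempt under the auxiliary rule is at most $[c(1-e^{-\beta})+\delta]p+o(1)$, provided $|x(0)-s|+\sqrt\varepsilon\le r_\varepsilon^2$.*

*Proof.* Steps 1–4 concern (6). The test times form a grid of spacing one in $[d+1,S]$, with arbitrary offset. Put $a_t:=Re^{-\kappa t}$.

*Step 1: the estimator.* Before activation, let $\tilde e_t:=\xi_Z(t)-\tilde m_Z(t)$ for the window ending at $t$. Equation (3) and $A^T\ell=\kappa\ell$ give
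$$(A_{ZZ}-PA_{OZ}^TA_{OZ})P\ell_Z+\ell_Z-PA_{OZ}^T\ell_O=-\kappa P\ell_Z.$$
Consequently the error equals $P\ell_Zn$ along every solution of (5). The case $n=0$ shows that $\tilde e_t$ is a centered Wiener integral over the window. The case $n(r)=e^{\kappa(t-r)}$ shows that $\operatorname{Cov}(\tilde e_t,Y_t)=P\ell_Z$.

By stability of (7), $\operatorname{Cov}\tilde e_t\to P$ as $d\to\infty$. Let $\Delta_t$ be $\tilde m_Z(t)$ minus the true conditional mean. Orthogonality gives $\operatorname{Cov}\tilde e_t=P_t+\operatorname{Cov}\Delta_t$. Hence there are $\delta_d\to0$ that bound both $\|\operatorname{Cov}\Delta_t\|^{1/2}$ and $\|P_t-P\|$ for all $t\ge d$. Since $\tilde y_t=Y_t-\ell_Z\cdot\tilde e_t$, for large $d$ we have
$$\mathbb E\tilde y_t=-Re^{\kappa t},\qquad\frac{e^{2\kappa t}}{4\kappa}\le\operatorname{Var}\tilde y_t\le\frac{e^{2\kappa t}-\frac12}{2\kappa},\qquad\operatorname{Cov}(\Delta_t,\tilde y_t)=O(\delta_d).$$

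*Step 2: false alarms.* For $|z|\le b^2\le R/2$, the density of $\tilde y_t$ at $z$ is therefore at most
$$Ce^{-\kappa t}\exp\!\big[-\kappa(R+ze^{-\kappa t})^2(1+\tfrac12e^{-2\kappa t})\big]\le C_b\,p\,a_te^{-\kappa a_t^2/16}.$$
Gaussian regression gives $\mathbb E[\,|\Delta_t|\mid\tilde y_t=z]\le C_b\delta_d(1+a_t)$. The $a_t$ form a geometric sequence, so
$$\sum_t\mathbb E\big[|\Delta_t|+\delta_d\,;\,|\tilde y_t|\le b^2\big]\le C_b\,\delta_d\,p.\tag{A6}$$

*Step 3: detection.* Without control, success means $\Theta:=\int_0^\infty e^{-\kappa r}\ell\cdot dW>R$. Let $\mathbb Q$ be the law conditioned on this event. Under $\mathbb Q$, the variable $R(\Theta-R)$ is tight, and we may write
$$dW=dW'+\ell n\,dt,\qquad n(t)=2\kappa(\Theta-\Theta')e^{-\kappa t}.$$
Here $W'$ is a Brownian motion independent of $\Theta$, and $\Theta'$ is the same integral of $W'$. Also
$$Y_t=e^{\kappa t}(\Theta-R)-\int_t^\infty e^{\kappa(t-r)}\ell\cdot dW.$$
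Pick a test time with $a_t\in[b^{3/2},e^\kappa b^{3/2}]$. As $R\to\infty$, Step 1 gives $\tilde y_t=-(1+2\kappa v)a_t$ up to an error that is tight uniformly in $b$ and $d$. For large $b$, this lies in $[-b^2,-b]$ with $\mathbb Q$-probability at least $1-\delta$.

For fixed $b$ and $d$, both $Y_{t-d}$ and the noise increments in the window are tight. So is the distance of $\xi$ on the window from the *stable solutions*, meaning the solutions of $\dot\xi=A\xi$ with $\ell\cdot\xi=0$. In (6), these replace the trajectories in $\mathcal W$ in the fit. For large $L$ we obtain
$$\mathbb Q(\text{activation})\ge1-2\delta.\tag{A7}$$

*Step 4: cost.* Suppose activation occurs at $t$, and put $\tilde q:=\Phi(\tilde y_t/\sigma)$. Given the observations, $\tilde e_t$ is normal with mean $-\Delta_t$ and covariance $P_t$. This law is within $C(|\Delta_t|+\delta_d)$ in total variation of the centered normal law with covariance $P$.

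Under the latter law, (7) is the exact filter, and the right side of (A5) vanishes for $c'=c$ and $\beta'=\beta$. Stopping after time $S_0$ adds at most $C\,\mathbb E[q(1-q)]$, evaluated at that time. This tends to zero as $S_0\to\infty$, because $\hat y$ is an unstable linear diffusion with a bounded additional drift.

Now $\Phi(-b^2/\sigma)\le\tilde q\le\Phi(-b/\sigma)$. For large $b$ and then large $S_0$, the conditional cost is thus at most
$$[c(1-e^{-\beta})+\delta]\,\tilde q+C_{S_0}(|\Delta_t|+\delta_d).$$
Moreover, $\tilde q$ differs from the uncontrolled conditional probability of success by at most $C(|\Delta_t|+\delta_d)$. By (A6),
$$\mathbb E[\tilde q;\text{activation}]=p\,\mathbb Q(\text{activation})+O(C_b\delta_dp).$$
By (A7), successes without activation contribute $O(\delta p)$. Choose $b,S_0,d,L$ in this order and rename $\delta$. This proves the bound for (6).

*Step 5: the nonlinear system.* Define $\xi^\varepsilon$ as in the preceding proof. Pass to a subsequence on which its initial value, $\beta$ and the grid offset converge. Before activation, $\xi^\varepsilon$ converges to the solution of (6) driven by the same noise.

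Assumption III.1 implies that $\dot\xi=A\xi$ is observable from $\xi_O$. Any fitted trajectory with bounded residual is therefore within $O(\sqrt\varepsilon)$ of the reference trajectory. The limits of the rescaled differences are exactly the stable solutions. Hence the residuals converge. Adding a stable solution does not change $\tilde y$, so $\tilde y$ converges too.

The thresholds are hit with probability zero, since $\tilde y_t$ is a nondegenerate Gaussian and the squared residual is a nonconstant Gaussian quadratic functional. The feedback is bounded and Lipschitz. Thus the energy and $Y(S+S_0)$ converge, and Proposition A.2(i) gives convergence of the probability of success. ∎

It remains to exclude alarms during the exponentially long waiting periods.

**Proposition A.5.** *Let $u=0$, let $O$ be an FVS, and let Assumption III.1 hold. For every sufficiently large $d$ and all $L,\delta>0$, there is $R_0$ with the following property. With probability at least $1-\delta-o(1)$, every passing window that ends before $\tau$ contains a time at which $x\in\mathcal N$ and $|Y|\le R_0$.*

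*Proof.* We show that imitating an arrival is much less likely than actually reaching $\mathcal W$.

*Step 1: a linear estimate.* For some $d_1$ there is a bounded linear functional $\mathcal M$ on $L^2[0,d_1]$ such that every uncontrolled solution of (6) satisfies
$$\mathcal M(\xi_O)=\ell\cdot\xi(0)+\int\psi\cdot dW,\qquad\|\psi\|_2^2<\frac1{2\kappa}.\tag{A8}$$
Indeed, $e^{-\kappa d_1}\ell\cdot\hat\xi$, computed from the last unit of time, has this form with a kernel $\psi_0$ that tends to $\ell e^{-\kappa t}$ in $L^2$ as $d_1\to\infty$. The functional $e^\kappa\hat n$, computed from the first unit, equals $\int\psi_1\cdot dW$ with $\langle\psi_1,\ell e^{-\kappa t}\rangle=1$. Hence
$$\|\psi_0-\vartheta\psi_1\|_2^2\to\frac1{2\kappa}-2\vartheta+\vartheta^2\|\psi_1\|_2^2,$$
and a small $\vartheta>0$ gives (A8).

*Step 2: imitation.* Start (1) in $B_r(s)$, with $r\ll r'\ll1$. Suppose that $x$ stays in $B_{r'}(s)$ on $[0,d_1]$, and that some trajectory in $\mathcal W$ near $s$ fits there with residual at most $L$. The rescaled difference $\xi$ solves (6) with an extra drift of size at most $Cr'|\xi|$. Observability gives $\sup|\xi|\le C(L+\sup|W|)$. Then (A8) gives, pathwise,
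$$|Y(0)|\le\Big|\int\psi\cdot dW\Big|+Cr'\sup|W|+CL.$$
By Gaussian concentration, for small $r'$ and large $|Y(0)|$ this has probability at most $e^{-\kappa_1Y(0)^2}$, where $\kappa_1>\kappa$. Leaving $B_{r'}(s)$ has probability at most $e^{-r'^2/(C\varepsilon)}$. This is smaller still, because $|Y(0)|\le Cr/\sqrt\varepsilon$.

*Step 3: crossing.* Add the drift $-2\kappa(1+\delta')Y(0)\ell e^{-\kappa t}$ to $W$ on $[0,d_2]$. Its energy is at most $(1+\delta')^2\kappa Y(0)^2$. Take $d_2$ large, then $r$ small, then $|Y(0)|$ large. By (A3), with probability at least $3/4$ the shifted process reaches $Y=0$ within $[0,d_2]$ without leaving $\mathcal N$. For small $\delta'$, Girsanov's theorem shows that the unshifted process does so with probability at least $e^{-\kappa_2Y(0)^2}$, where $\kappa_2<\kappa_1$. The radius $r$ does not depend on $L$.

*Step 4: counting.* Let $F_j$ be the event that $x(j)\in B_r(s)$, $|Y(j)|>R_0$, and a fit with residual at most $L$ exists on $[j,j+d_1]$. Let $F'_j$ be the event that $Y$ reaches zero in $[j,j+d_2]$ without $x$ leaving $\mathcal N$. Steps 2 and 3 give
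$$\mathbb P(F_j\mid\mathcal F_j)\le2e^{-(\kappa_1-\kappa_2)R_0^2}\,\mathbb P(F_j'\mid\mathcal F_j).$$
By Proposition A.2 with $R=1$, the number of $j<\tau$ for which $F_j'$ occurs is tight. Choose $N_1$ so that it is below $N_1$ with probability at least $1-\delta/2$. Sum the inequality over $j<\tau$, stopping once $N_1$ of the events $F'_i$ with $i\le j-d_2$ have occurred. The probability that some $F_j$ with $j<\tau$ occurs is at most
$$\delta/2+2e^{-(\kappa_1-\kappa_2)R_0^2}(N_1+d_2+1),$$
which is below $\delta$ for large $R_0$.

*Step 5: distant states.* On a passing window, $x_O-s_O$ is $o(1)$ in $L^2$. Apply (A2) to $x_Z-\sqrt\varepsilon W_Z$ and the constant solution $s_Z$, and use (1) to bound the increments of $x_O$. This gives an integer $d_3$ with the following property: a block of length $d_3$ in a passing window that starts in $\Omega_\eta$ ends in $B_r(s)$, unless $\sqrt\varepsilon W$ has an increment of size $r/C$ in that block.

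For a large fixed $N_2$, such increments occur in $N_2$ consecutive blocks with probability below $e^{-(H+2)/\varepsilon}$. W.h.p. $\tau<e^{(H+1)/\varepsilon}$, and $x$ stays in $\Omega_\eta$ until then. So for $d\ge N_2d_3+d_1$, w.h.p. every passing window contains an interval $[j,j+d_1]$ with $x(j)\in B_r(s)$. Step 4 completes the proof. ∎

**Proposition A.6.** *Condition (2) follows from the other parts of Assumptions II.1–II.3 if every noise-free trajectory tends to $x^*$, to $s$, or to the second attractor.*

*Proof.* The complement $\mathcal S$ of the two basins is closed and invariant. Its compact subsets converge uniformly to $s$, because $\mathcal S\cap\mathcal N=\mathcal W$. In particular, $U\ge H$ on $\mathcal S$.

Let $x\in\mathcal S$ with $U(x)=H$, and let $T>0$. A limit of nearly optimal paths gives a path $\gamma$ on $[-T,0]$ that ends at $x$ and has action $H-U(\gamma(-T))$. Continue it by the flow on $[0,1]$. Since $U(\gamma(1))=H$, this path minimizes the action between its endpoints.

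By the Euler–Lagrange equation, $\dot\gamma-f(\gamma)$ solves a homogeneous linear differential equation. It vanishes on $[0,1]$, hence everywhere. The backward orbit of $x$ thus stays in the compact set $\mathcal S\cap\{U\le H\}$, and uniform convergence gives $x=s$. ∎

**Proof of Proposition III.1.** Let $g$ be smooth with compact support in $[0,\infty)$, and set
$$V(t):=-\log\int_0^\infty e^{-r-g(t+r)}dr,\qquad\beta:=g-V.$$
Then $V'=e^{-\beta}-1$. We show that
$$\inf_u\mathbb E[\mathcal E+c\,g(\lambda\tau)]\to cV(0),\tag{A9}$$
where the lower bound does not use Assumption III.1.

Consider the first $\lceil N_0/p\rceil$ cycles. If they contain no success, replace the terminal payoff by $cV$ at the rescaled time at which they end. Without control, this case has probability at most $e^{-N_0}+o(1)$. The modified payoff is $cV(0)$ plus a sum over cycles. Attempts last $o(1/\lambda)$, so a cycle that starts at time $t/\lambda$ and has its arrival at $\theta$ contributes
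$$\text{energy}+c[V(\lambda\theta)-V(t)]+c\beta(\lambda\theta)\mathbf 1_{\rm success},\tag{A10}$$
up to $o(1)$ in mean.

*Lower bound.* We may assume that $\mathbb E\mathcal E\le2c\|g\|_\infty$. Switching off at energy $M$ then raises the cost by at most $C/M$. By (A1), the w.h.p. statements above remain true under the truncated control.

By (A1) and Proposition A.2(ii), the waiting period contributes at least $cV'(t)p-O(p^2)-o(1)$ to the conditional mean of (A10). Next condition on the entire past at $\theta$. What remains of the controller is a $(K,O)$-controller, so Proposition A.3 applies. The attempt therefore contributes at least $[-cV'(\lambda\theta)-\delta]p-o(1)$. By (A1), the conditional mean of $V'(\lambda\theta)$ is $V'(t)+O(e^Mp)+o(1)$.

For large $R$, each cycle thus contributes at least $-2\delta p-o(1)$. Summing gives
$$\liminf\mathbb E[\mathcal E+c\,g(\lambda\tau)]\ge cV(0)-2\delta(N_0+1)-Ce^{M-N_0/2}-C/M.$$
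Let $\delta\to0$, then $N_0\to\infty$, then $M\to\infty$.

*Upper bound.* Fix $M$, then $N_0$, then $\delta\le1/N_0$. Choose $b,S_0,d,L$ by Proposition A.4 and $R_0$ by Proposition A.5. Then take $R$ large and $S$ large. Finally, let $r_\varepsilon\to0$ so slowly that arrivals w.h.p. satisfy the condition of Proposition A.4.

Under the auxiliary rule, the waiting periods are uncontrolled. Propositions A.2(ii) and A.4 show that the conditional mean of (A10) is at most $2\delta p+o(1)$. The modified payoff therefore has mean at most $cV(0)+2\delta(N_0+1)+o(1)$. In particular, the mean energy in these cycles is bounded, and imposing the cap $M$ adds at most $C/M$.

Call a path *regular* if, up to $\tau$:

- there are at most $\lceil N_0/p\rceil$ cycles;
- attempts last between $S+S_0$ and $e^{H/2\varepsilon}$, and waiting periods exceed $3e^{H/2\varepsilon}$;
- every passing window lies in $[\theta+1,\theta+S]$ for some arrival $\theta$.

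We check the last condition for $u=0$. By Proposition A.5, apart from an event of probability $\delta+o(1)$, every passing window contains a time with $|Y|\le R_0<R$. Such a time belongs to an attempt. It occurs within $d+1$ of the arrival with limiting probability $o(p)$ per attempt as $R\to\infty$, because $\int_0^{d+1}e^{-2\kappa r}dr<1/(2\kappa)$. By Proposition A.2(i), it occurs after $\theta+S-d$ with arbitrarily small probability when $S$ is large. Irregular paths thus have uncontrolled probability at most $e^{-N_0}+2\delta+o(1)$.

On regular paths, the controller of Sec. IV and the capped auxiliary rule coincide up to $\tau$, and so do their Girsanov densities. By (A1), the cost of the controller of Sec. IV is at most
$$cV(0)+2\delta(N_0+1)+C/M+C(M+1)e^M(e^{-N_0}+2\delta)^{1/2}+o(1).$$
Taking the limits in the same order as before proves (A9).

*Conclusion.* Since
$$D(\nu\|\nu_0)=\sup_g\Big[-\int g\,d\nu-\log\int e^{-g}d\nu_0\Big],$$
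the lower bound in (A9) gives (a).

For (b), first let $\nu_g\propto e^{-g}\nu_0$, and take controllers that attain (A9). Their mean energy is bounded, so $\lambda\tau$ is tight by truncation and (A1). By (a), any limit law $\nu'$ satisfies $D(\nu'\|\nu_0)+\int g\,d\nu'\le V(0)$. This says that $D(\nu'\|\nu_g)\le0$. Hence $\nu'=\nu_g$, and the mean energy tends to $cD(\nu_g\|\nu_0)$.

By truncating and smoothing its density, any $\nu$ of finite entropy is a weak limit of laws $\nu_g$ with converging entropies. A diagonal choice proves (b). ∎

**Proof of Proposition III.2.** By truncation of the energy and (A1), it suffices to treat $u=0$. Fix a small $r$. For some $\delta>0$, a solution started close enough to $x^*$ w.h.p. stays in $B_r(x^*)$ for a time $e^{2\delta/\varepsilon}$. By Proposition A.1(i, ii), the fraction of time spent outside $B_r(x^*)$ is therefore exponentially small w.h.p. The same two estimates give
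$$\mathbb P\big(\tau>t/\lambda,\ x(t/\lambda)\notin\mathcal C\big)\to0.\tag{A11}$$

Write $\langle\cdot\rangle$ for the time average, and apply Itô's formula to $\zeta$ and $\zeta\zeta^T$. In $\Omega_\eta$ we have $|\zeta|\le C/\sqrt\varepsilon$, while the averaging time is exponentially long. The boundary and martingale terms therefore vanish in probability, leaving
$$A_*\langle\zeta\zeta^T\rangle+\langle\zeta\zeta^T\rangle A_*^T+\mathbb 1=O(r\langle|\zeta|^2\rangle)+o(1),\qquad A_*\langle\zeta\rangle=O(\sqrt\varepsilon\langle|\zeta|^2\rangle)+o(1).$$
Both linear operators are invertible, and $r$ is arbitrary. ∎

**Proof of Proposition III.3.** Choose $g\ge0$ supported in $[0,1]$ with $V(0)\ge1-\delta$. Apply the lower bound in (A9) conditionally on the past at time $t$. On $\{x(t)\in\mathcal C\}$, the mean energy spent in $[t,t+1/\lambda]$ is at least
$$c(1-\delta)-c\|g\|_\infty\,\mathbb P(\mathcal C'\text{ is visited in }[t,t+1/\lambda]\mid\mathcal F_t)-o(1).$$
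Averaging over $t$ proves the lower bound.

Now let $O=I$, let $K$ be an FVS, and put $J:=I\setminus K$. Apply Proposition III.1(b) to $\nu_0$ shifted by one, and truncate the energy at a large $M$. Let $\mathcal G$ be the event that, on $[0,1/\lambda]$, the path stays a fixed small distance from $\mathcal C'$, ends in $\mathcal C$, and has time-averaged moments within $\delta$ of $0$ and $\Sigma$. A visit close to $\mathcal C'$ is w.h.p. followed by $\tau$ within bounded time. So Proposition III.2 and (A11) give $\mathbb P^u(\mathcal G)\ge1-\delta$ for small $\varepsilon$.

Conditioning on $\mathcal G$ adds an adapted drift $u'$ on all nodes, whose mean energy is $-\log\mathbb P^u(\mathcal G)\le2\delta$ [14]. Under the conditioned law, $u$ has mean energy at most $(c+\delta)/(1-\delta)$. Concatenate such blocks to obtain a process $\tilde x$ for all time. Every block satisfies $\mathcal G$.

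To remove the input on $J$, set $x_K:=\tilde x_K$, and let $x_J$ solve its uncontrolled equation with the same noise and initial state. By (A2),
$$|x-\tilde x|(t)\le C\sqrt\varepsilon\int_0^te^{-\alpha(t-r)/2}|u'(r)|\,dr.\tag{A12}$$
The process $x$ solves (1) with the input
$$u_K+u'_K+[f_K(\tilde x)-f_K(x)]/\sqrt\varepsilon,$$
which acts on $K$ only. By Young's convolution inequality, its power is at most $(c+C\sqrt\delta)\lambda$. Replacing this input by its conditional mean given the past of $x$ makes it a feedback. By the innovation theorem [12], this keeps the law of $x$ and does not increase the power.

Averaged over blocks, (A12) gives $\mathbb E\sup|x-\tilde x|^2\le C\varepsilon\delta$. Hence the time-averaged moments of $\zeta$ differ from those for $\tilde x$ by $O(\sqrt\delta)$. It also follows that $x$ visits $\mathcal C'$ in a fraction $O(\varepsilon)$ of the blocks, and lies outside $\mathcal C$ for a fraction $O(\varepsilon)$ of the time. Letting $\delta\to0$ slowly with $\varepsilon$ completes the proof. ∎
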